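# Tight Bounds for Small Decision Tree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a data set has a decision tree (DT) with at most $s$ tests is fixed-parameter tractable in $s$, the maximum Hamming distance $\delta$ between oppositely labeled examples, and the maximum domain size $D$. We determine the optimal dependence on these parameters, up to a constant factor in the exponent. Our main result is an algorithm whose running time is $O(\delta\cdot\min\{s,\log D\})^{2s}$ times an almost linear function of the input size. The best previous bound was $(\delta Ds)^s$ times a polynomial. In particular, we obtain single-exponential time when $\delta$ and $D$ are bounded. Under the Exponential Time Hypothesis, we show that a factor $(\delta\log D)^{\Omega(s)}$ is necessary, and that unbounded domains require a factor $s^{\Omega(s)}$ even for $\delta\le 11$.

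## 1 Introduction

A decision tree is easy to interpret only while it is small, and finding a smallest tree consistent with given data is NP-hard (Hyafil and Rivest 1976). Ordyniak and Szeider (2021) began the parameterized analysis of the following two problems.

MINIMUM DECISION TREE SIZE (DTS): given a set $E$ of positive and negative examples over ordered features and an integer $s$, decide whether a tree with at most $s$ threshold tests classifies $E$.

MINIMUM DECISION TREE DEPTH (DTD): the same question, with a bound $d$ on the number of tests on each root-to-leaf path.

Their main theorem states that both problems are fixed-parameter tractable in the solution size, the *maximum difference* $\delta$, and the *maximum domain size* $D$. For DTS, the parameter dependence is $\delta^{O(s)}D^{O(s^2)}$.

That theorem has since been improved in two ways. Eiben et al. (2023) showed that $D$ can be dropped from the parameter. Komusiewicz et al. (2023) introduced *witness trees* and lowered the dependence for DTS to $(\delta Ds)^s$. They also gave evidence that the exponent cannot be $o(s)$. Their method has been implemented (Staus et al. 2025) and extended to other models (Ordyniak et al. 2026). These results leave the base of the exponential undetermined. Even for Boolean data with constant $\delta$, we know of no earlier bound below $2^{O(s\log s)}$.

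We show that the right base is a constant power of $\delta\cdot\min\{s,\log D\}$. Our main positive result (Theorem 6) is the upper bound. Like the witness-tree algorithm, ours inserts one test at a time. That algorithm pays a factor $s$ for the position of each test and a factor $D$ for its threshold. We instead work on a small subtree near the root until it is finished, and then never touch it again. This leaves few positions for a new test, and only about $s/\log D$ thresholds have to be guessed.

Our hardness result (Theorem 2) shows that the remaining factors are necessary under the Exponential Time Hypothesis (ETH). Thus the domain size is irrelevant for fixed-parameter tractability, but it decides whether single-exponential time is possible. Table 1 gives a summary.

| Setting | Earlier bound | Theorem 6 | Lower bound (ETH) |
|---|---|---|---|
| $\delta,D=O(1)$ | $2^{O(s\log s)}$ | $2^{O(s)}$ | $2^{\Omega(s)}$ |
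| given $\delta$ and $D$ | $(\delta Ds)^s$ | $O(\delta\log D)^{2s}$ | $(\delta\log D)^{\Omega(s)}$ |
| $D$ unbounded | FPT in $s+\delta$ | $O(\delta s^2)^s$ | $s^{\Omega(s)}$ |

Table 1: Parameter dependence for DTS. The lower bounds hold for each $\delta\ge 11$. We write $O(x)^s$ for $(cx)^s$ with an absolute constant $c$.

For DTD we give a short algorithm with dependence $(8\delta)^{2^d}$, regardless of the domain (Theorem 10). We do not prove a matching lower bound for DTD.

## 2 Preliminaries

Logarithms are binary, and $[k]=\{1,\dots,k\}$.

**Classification problems.** A *classification instance* (CI) $E$ is a finite set of *examples*. Each example $e$ is labeled positive or negative and has an integer value $e(f)$ for every *feature* $f$. A set of examples is *uniform* if all have the same label. The set of features on which $e$ and $e'$ differ is $\delta(e,e')$. We write $\delta_{\max}$ for the maximum of $|\delta(e,e')|$ over oppositely labeled pairs, $D_{\max}$ for the largest number of values taken by a feature, and $\|E\|$ for the input size. For $X\subseteq E$, let $X[f\le t]=\{e\in X: e(f)\le t\}$ and $X[f>t]=X\setminus X[f\le t]$.

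**Decision trees.** A DT is an ordered binary tree whose leaves are labeled positive or negative. Each inner node, called a *test*, has a feature $f$ and an integer threshold $t$. It sends $e$ to the left if $e(f)\le t$ and to the right otherwise. The tree is a DT *for* $E$ if every example reaches a leaf with its own label. Its *size* is its number of tests, and its *depth* is the largest number of tests on a root-to-leaf path.

**Observation 1.** *In a non-uniform CI, any two examples differ in at most $2\delta_{\max}$ features. On a non-uniform subset $W$, at most $\delta_{\max}(|W|-1)$ features are non-constant.*

*Proof.* For the first claim, compare two examples of the same label with one of the other label. For the second, take a spanning tree on $W$ whose edges join oppositely labeled examples. Every non-constant feature changes along some edge. □

### 2.1 Parameterized Complexity

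A problem is *fixed-parameter tractable* (FPT) in $k$ if it can be solved in time $g(k)\|E\|^{O(1)}$ for a computable $g$. ETH (Impagliazzo and Paturi 2001) asserts that there is a $\gamma>0$ such that 3-SAT on $n$ variables cannot be solved in time $2^{\gamma n}n^{O(1)}$.

## 3 Hardness Results

This section proves the following theorem.

**Theorem 2.** *Assuming ETH, there is an $\varepsilon>0$ such that:*

*(a) DTS with $\delta_{\max}\le 11$ cannot be solved in time $s^{\varepsilon s}\|E\|^{O(1)}$, even if there are exactly $s$ features.*

*(b) For all fixed integers $\delta\ge 11$ and $D\ge2$, DTS with $\delta_{\max}\le\delta$ and $D_{\max}\le D$ cannot be solved in time $(\delta\log D)^{\varepsilon s}\|E\|^{O(1)}$.*

Part (a) also shows that the $2^{O(s\log s)}$ algorithm of Kobourov et al. (2023) for at most $s$ features is optimal. As in other slightly superexponential lower bounds (Lokshtanov, Marx, and Saurabh 2018), we store information in permutations. The difficulty is to read a permutation using examples that involve only a constant number of features.

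We use an intermediate problem. A *list system* consists of *items* and *rules*. Each item $x$ has a *range* $I(x)$, which is a finite interval of integers. An item is *primary* or *secondary*, and each secondary item belongs to a primary item called its *head*.

An *arrangement* puts the primary items into an ordered list, puts the secondary items of each head into an ordered list of their own, and gives each item a *strength* $\sigma(x)\in I(x)$. We say that $x$ *precedes* $y$ if $x$ is earlier than $y$ in the same list, or if $y$ is secondary and $x$ is a primary item earlier than the head of $y$. A *literal* $x\ge a$ is true if $\sigma(x)\ge a$.

A rule with *target* $y$ involves distinct items and has one of the forms
$$y\ge a\ \Rightarrow\ \bigvee_i x_i\ge a_i,\qquad\qquad u\ge t\ \wedge\ y\ge a\ \Rightarrow\ \bigvee_i x_i\ge a_i .$$
In the first form, all items are primary. In the second, $y$ has head $u$, and each $x_i$ is primary or has head $u$. The rule is *satisfied* if its left side is false, or if some $x_i$ both precedes $y$ and has a true literal. The system is *satisfiable* if some arrangement satisfies all rules.

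We abbreviate the always-true literal $x\ge\min I(x)$ by $x$, and we do not display always-true head literals.

**Lemma 3.** *Consider a list system with $m$ items, ranges of size at most $N$, and at most seven literals per rule. In polynomial time one can construct a CI $E$ with $2m+1$ features, $\delta_{\max}\le11$, and $D_{\max}\le N+1$ that has a DT of size at most $2m+1$ if and only if the system is satisfiable.*

*Proof.* Each item $x$ becomes a feature with values in $\{0,\dots,|I(x)|\}$. We represent the strength $\sigma(x)$ by the threshold $\max I(x)-\sigma(x)$. We represent the literal $x\ge a$ by the value $\max I(x)+1-a$, truncated to lie between $0$ and $|I(x)|$. This value is sent to the right exactly when the literal is true.

Define the following points, with all unspecified values $0$.

- The point $p_\bot$ is all zero.
- For an item $x$, the point $p_x$ has the top value in $x$ and, if $x$ is secondary, in its head.
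- For a secondary item $x$, the point $q_x$ has the top value in $x$ only.
- For a rule $r$, the point $p_r$ has the values that represent the literals of $r$.

Call the items and $\bot$ *outcomes*. For each outcome $o$, add a Boolean *marker* feature $\mu_o$, and let $p[o]$ be the point $p$ with $\mu_o$ set to $1$. The positive examples are the points $p_o[o]$. The negative examples are the points $p_o$, the points $p_o[o']$ with $o'\neq o$, the points $q_x[x]$, and the point $p_r[y]$ for each rule $r$ with target $y$. Positive examples have at most three non-zero values and negative ones at most eight, so $\delta_{\max}\le 11$.

An arrangement defines a *list tree*. Its leftmost path tests the primary items in order. In the right subtree of a primary item, the leftmost path tests that item's secondary items in order. The thresholds represent the strengths. The points $p_o$ reach distinct leaves, and each $q_x$ reaches the leaf of $p_\bot$. Moreover, a rule $r$ with target $y$ is violated if and only if $p_r$ reaches the leaf of $p_y$. Hence, given a satisfying arrangement, we obtain a DT for $E$ of size $2m+1$ by replacing the leaf of each $p_o$ with a test of $\mu_o$.

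Conversely, let $T$ be a DT for $E$ of size at most $2m+1$. The oppositely labeled pair $\{p_o,p_o[o]\}$ differs only in $\mu_o$. For an item $x$, let $o$ be its head, or $\bot$ if $x$ is primary. The oppositely labeled pairs $\{p_x[x],p_o[x]\}$ and $\{p_o[o],p_x[o]\}$ differ only in $x$. So every feature is tested exactly once, and each of these pairs reaches the corresponding test and is separated there. In particular, the threshold of each item represents a strength.

It follows that, for any outcome $o$, every test is visited by an example with $\mu_o=0$. So the right child of the test of $\mu_o$ is a leaf, and it is positive because $p_o[o]$ reaches it. Let $T'$ arise from $T$ by replacing each marker test with its left subtree. If $p[o]$ is a negative example, then $p$ does not visit the test of $\mu_o$, whereas $p_o$ does. Therefore:

$(*)$ If $p[o]$ is a negative example, then $p$ and $p_o$ reach different leaves of $T'$.

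In $T'$, the test of each primary item is visited by $p_\bot$, so it lies on the leftmost path. The test of a secondary item $x$ with head $u$ is visited by $p_u$. Suppose it lies above $u$ on the leftmost path. Then $q_x$ and $p_x$ both turn right at $x$. They differ only in $u$, so they reach the same leaf, contradicting $(*)$. Hence $x$ lies on the leftmost path of the right subtree of $u$. Thus $T'$ is a list tree, and by $(*)$ its arrangement satisfies all rules. □

List systems can compute sums. Let $x_1,\dots,x_k$ belong to the same list, and let $\psi_j:I(x_j)\to\mathbb Z$ be non-decreasing. Add items $a_0,\dots,a_k$ to this list, where $a_j$ ranges from $\sum_{i\le j}\min\psi_i$ to $\sum_{i\le j}\max\psi_i$. For all $j\in[k]$, $\alpha\in I(a_{j-1})$, and $\beta\in I(x_j)$, add the rule
$$a_j\ge\alpha+\psi_j(\beta)+1\ \Rightarrow\ a_{j-1}\ge\alpha+1\ \vee\ x_j\ge\beta+1 .$$
Taking $\alpha$ and $\beta$ to be the actual strengths shows that every satisfying arrangement has $\sigma(a_k)\le\sum_j\psi_j(\sigma(x_j))$. Conversely, by monotonicity the rules hold if $a_0,\dots,a_k$ come in this order after all the $x_j$ and carry the exact partial sums. We call $a_k$ a *sum item* for $\sum_j\psi_j(\sigma(x_j))$.

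The next lemma is the core of the reduction. With $O(R^2)$ items, it selects a number of $\Theta(R^2\log R)$ bits and provides both the number and its negative.

**Lemma 4.** *Let $R\ge2$ and $N=R^2(R+1)^{R^2}$. In time $N^{O(1)}$ one can construct a set $V$ of $(R!)^R$ integers and a list system with $O(R^2)$ items, ranges of size at most $N$, and at most five literals per rule. The system has primary items $y,\bar y$ such that:*

*(i) every satisfying arrangement has $\sigma(y)+\sigma(\bar y)\le0$;*

*(ii) for each $v\in V$, some satisfying arrangement has $\sigma(y)=v$ and $\sigma(\bar y)=-v$.*

*Proof.* Let $B=R+1$, $K=B^R$, and $b_i=B^{R-i}$. We use the following primary items:

- *tokens* $x_{i,c}$ for $i,c\in[R]$, with range $[R]$ and weight $\mathrm{wt}(x_{i,c})=c\,b_i$;
- heads $u_1,\dots,u_R$ with range $\{0,\dots,K-1\}$;
- a sum item $y$ for $\sum_\rho K^{R-\rho}\sigma(u_\rho)$;
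- a sum item $\bar y$ for $-\sum_x \mathrm{wt}(x)K^{R-\sigma(x)}$, where $x$ runs over the tokens. Each summand is non-decreasing in $\sigma(x)$.

The aim is that $u_\rho$ has to pay for its strength with tokens of strength exactly $\rho$. To enforce this, each head $u_\rho$ gets its own copy of the following secondary items:

- $z_1,\dots,z_R$ with range $\{-K,\dots,0\}$;
- $g_1,\dots,g_R$ with range $[R]$;
- a sum item $F$ for $\sum_i b_i\sigma(g_i)$;
- an item $\omega$ with range $\{0\}$.

We add the rules below for all $\rho,i,c\in[R]$, all $0\le t<K$, and all multiples $q$ of $Bb_i$ with $0\le q<K$. Here $v=q+c\,b_i$, and the secondary items are those of $u_\rho$.

- (R1) $x_{i,c}\ge\rho+1\ \Rightarrow\ u_\rho$
- (R2) $g_i\ge c\ \Rightarrow\ z_c$
- (R3) $u_\rho\ge t\ \wedge\ \omega\ \Rightarrow\ F\ge t$
- (R4) $u_\rho\ge q\ \wedge\ z_c\ge1-v\ \Rightarrow\ g_i$
- (R5) $\omega\ \Rightarrow\ z_c\ge1-v\ \vee\ F\ge v+b_i\ \vee\ x_{i,c}\ge\rho$

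For (i), fix a satisfying arrangement and a head $u_\rho$. Put $\tau=\sigma(u_\rho)$, $c_i=\sigma(g_i)$, and $v_i=\sum_{j\le i}c_jb_j$. By (R3), $\tau\le\sigma(F)\le v_R$. Let $k\ge0$ be least with $v_k\ge\tau$.

For $i\in[k]$, consider the rules with $c=c_i$ and $q=v_{i-1}<\tau$, so that $v=v_i$. By (R2), $z_c$ precedes $g_i$. Hence (R4) forces the literal $z_c\ge1-v$ to be false. Also $\sigma(F)\le v_R<v_i+b_i$. By (R5), therefore, $x_{i,c_i}$ precedes $u_\rho$ and has strength at least $\rho$. By (R1), its strength is exactly $\rho$. These $k$ tokens have total weight $v_k\ge\tau$, so
$$\sigma(u_\rho)\le\sum_{x:\ \sigma(x)=\rho}\mathrm{wt}(x).$$
Multiplying by $K^{R-\rho}$ and summing over $\rho$ proves (i).

For (ii), choose permutations $\pi_1,\dots,\pi_R$ of $[R]$. Give each token $x_{i,\pi_i(\rho)}$ strength $\rho$, and give $u_\rho$ strength $\sum_i\pi_i(\rho)b_i$. For $\rho=1,\dots,R$, list the tokens of strength $\rho$ followed by $u_\rho$. End the list with the items of the two sums, carrying exact values. Then (R1) holds.

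For a head $u_\rho$ of strength $\tau$, set $\sigma(g_i)=\pi_i(\rho)$ and $\sigma(z_c)=-\tau$. For $c=1,\dots,R$, list $z_c$ followed by the items $g_i$ of strength $c$. Then list the items of the sum, with exact values, and finally $\omega$. Now $\sigma(F)=\tau$, and (R2) and (R3) hold. The literal $z_c\ge 1-v$ is true exactly when $\tau<v$.

If the left side of (R4) is true, then $q\le\tau<q+c\,b_i$. So the $i$-th base-$B$ digit $\pi_i(\rho)$ of $\tau$ is less than $c$, and $g_i$ precedes $z_c$. If the first two literals on the right of (R5) are false, then $v\le\tau<v+b_i$. So $\pi_i(\rho)=c$, and $x_{i,c}$ satisfies the rule.

In this arrangement, $\sigma(y)=-\sigma(\bar y)=\sum_{\rho,i}K^{R-\rho}b_i\,\pi_i(\rho)$. The base-$B$ digits of this number determine the permutations. Let $V$ be the set of these $(R!)^R$ numbers. □

**Lemma 5.** *Let $R$ and $N$ be as in Lemma 4. A 3-SAT formula on $n$ variables can be transformed in time $(nN)^{O(1)}$ into an equivalent DTS instance with $s=O(n/\log R+R^2)$, exactly $s$ features, $\delta_{\max}\le11$, and $D_{\max}\le N+1$.*

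*Proof.* Split the variables into $\lceil n/\beta\rceil$ blocks of size at most $\beta=\lfloor\log|V|\rfloor=\Omega(R^2\log R)$. For each block $j$, take a copy of the system of Lemma 4 with items $y_j,\bar y_j$. Associate an assignment of the block with every value in $I(y_j)$, so that each assignment is associated with at least one value in $V$.

Add a primary item $\omega_0$ with range $\{0\}$. For each clause, let $J$ be the set of at most three blocks it meets. For each tuple of values $v_j\in I(y_j)$, $j\in J$, whose assignments falsify the clause, add the rule
$$\omega_0\ \Rightarrow\ \bigvee_{j\in J}\bigl(y_j\ge v_j+1\ \vee\ \bar y_j\ge1-v_j\bigr).$$

In a satisfying arrangement, by (i), such a rule with $v_j=\sigma(y_j)$ for all $j\in J$ would be violated. So the values $\sigma(y_j)$ falsify no clause.

Conversely, encode a satisfying assignment by values in $V$, concatenate the arrangements from (ii), and put $\omega_0$ last. In each new rule, some $v_j$ differs from $\sigma(y_j)=-\sigma(\bar y_j)$, so one of the literals is true.

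The system has $O(R^2\lceil n/\beta\rceil)$ items, and Lemma 3 completes the proof. □

*Proof of Theorem 2.* For (a), apply Lemma 5 with $R=\lceil n^{1/4}\rceil$. Then $N=2^{o(n)}$ and $s\log s=O(n)$. For small $\varepsilon$, the assumed algorithm would contradict ETH.

For (b), suppose first that $\log D\ge\delta$. Let $R$ be largest with $N+1\le D$. Since $D\ge2^{11}$, we have $R\ge2$, and $\log R=\Omega(\log\log D)$. Lemma 5 gives a polynomial-time reduction with $s=O(n/\log\log D+R^2)$.

If $\log D<\delta$, we use the reduction of Ordyniak and Szeider (2021, Section 3). It turns a HITTING SET instance with budget $k$ and sets of size at most $\delta$ into an equivalent Boolean DTS instance with $s=k$ and $\delta_{\max}\le\delta$. Split the variables of the formula into $k=\lceil n/\beta\rceil$ blocks of size at most $\beta=\lfloor\log(\delta/3)\rfloor$. The elements are the assignments of single blocks. Each block gives the set of its assignments, and each clause gives the set of at most $3\cdot2^\beta\le\delta$ block assignments that satisfy it. Hitting sets of size $k$ correspond to satisfying assignments.

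In both cases $s\log(\delta\log D)\le cn+c'$, where $c$ is absolute and $c'$ depends only on $\delta$ and $D$. So any $\varepsilon<\gamma/c$ works. □

## 4 Algorithms

From now on, write $\delta=\delta_{\max}$ and $D=D_{\max}$. Excluding trivial cases, we assume that $s\ge1$, that $E$ is non-uniform, and that oppositely labeled examples always differ. Thus $\delta\ge1$ and $D\ge2$. After sorting, all values lie in $[D]$, and thresholds in $\{0,\dots,D\}$ suffice. Put
$$L=\min\{s,\lceil\log D\rceil\},\qquad H=\min\{\log(s+1),\,4\delta L\}.$$

**Theorem 6.** *DTS can be solved, and a DT found if one exists, in time*
$$\bigl(8\delta L(L+H+1)\bigr)^s\, s^{O(1)}\,\|E\|^{1+o(1)}.$$
*In particular, the parameter dependence is at most $O(\delta\min\{s,\log D\})^{2s}$ and at most $O(\delta s^2)^s$.*

The base is also $O(\delta\log D\cdot(\log D+\log s))$, compared with $\delta Ds$ for the witness-tree algorithm. We first show how to choose thresholds for a given tree, and then how to grow the tree.

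### 4.1 Fitting Thresholds

A *partial tree* is like a DT, except that each leaf is marked *open* or *closed* and some tests may lack a threshold. A test is *live* if both of its subtrees contain an open leaf, and *dead* otherwise. Dead tests must have thresholds. A *completion* fills in the missing thresholds. A *conflict* of a completion is a pair $(e,\ell)$ in which the example $e$ reaches the open leaf $\ell$ and their labels differ.

The next lemma builds on the binary search of Ordyniak and Szeider (2021, Lemma 6). We add a short certificate of failure, and we use the standard device of repeating work only on the smaller side.

**Lemma 7.** *Given a partial tree $Q$ with at most $s$ tests and $q\ge1$ open leaves, and a set $X\subseteq E$, a procedure $\mathrm{Fit}(Q,X)$ either*

- *succeeds, returning a completion that has no conflict with an example of $X$, or*
- *fails, returning a list of at most $q$ pairs that contains a conflict of every completion. Each pair consists of an example of $X$ and an open leaf of the opposite label.*

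*It runs in time $O\bigl(s|E|(\lceil\log D\rceil+2)^{\log q}\bigr)$.*

*Proof.* We use induction on $Q$. The case of a single leaf is immediate. If the root has a threshold, we split $X$ and recurse into each subtree that has an open leaf. If a call fails, we return its list. Otherwise we combine the completions.

Suppose the root has feature $f$ and no threshold. Then it is live, and by symmetry we may assume that its left subtree has at most $q/2$ open leaves. Fit always succeeds on the empty set. So binary search, with at most $\lceil\log D\rceil+2$ calls on the left subtree, finds $t$ such that the call on $X[f\le t]$ succeeds, and either $t=D$ or the call on $X[f\le t+1]$ fails with a list $C_1$.

Now call Fit on the right subtree with $X[f>t]$. If it succeeds, we have a completion with root threshold $t$. If it fails with a list $C_2$, then $t<D$, and we return $C_1\cup C_2$. Indeed, a root threshold above $t$ sends all examples of $C_1$ to the left, and any other threshold sends all examples of $C_2$ to the right.

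The number of calls is multiplied only when we descend into a subtree with at most half of the open leaves. This happens at most $\log q$ times along any path, which gives the time bound. □

### 4.2 Growing the Tree

Following Komusiewicz et al. (2023), we give each leaf $\ell$ a *witness* $w(\ell)\in E$ of the same label, and we insert tests that separate a misclassified example from a witness. The new ingredients are the closing of leaves, the choice of where to work, and the postponement of thresholds. A test is *wide* if each of its subtrees has more than $L$ open leaves.

**Algorithm 1.** Start with a partial tree $P$ that is a single open leaf with an arbitrary witness. Repeat the following round, branching over all guesses.

1. Suppose $P$ has no live test. If $P$ is a DT for $E$, output it. Otherwise go to Step 5 with a list consisting of one conflict.
2. Guess a threshold in $[D]$ for each wide test that has none.
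3. Choose a live test $u$ that is not wide and has as few live ancestors as possible. All its ancestors have thresholds, so the set $X$ of examples reaching $u$ is defined. Let $f$ be the feature of $u$, and let $Q$ be a subtree of $u$ with at most $L$ open leaves. We describe the case where $Q$ is on the left; the other case is symmetric.
   - If $u$ has a threshold $t$, run $\mathrm{Fit}(Q,X[f\le t])$. Go to Step 4 with the completion or to Step 5 with the list.
   - Otherwise, find by binary search a $t$ such that $\mathrm{Fit}(Q,X[f\le t])$ succeeds, and either $t=D$ or $\mathrm{Fit}(Q,X[f\le t+1])$ fails. Guess whether to go to Step 4 with the completion or, if $t<D$, to Step 5 with the list.
4. *Closing.* Give $u$ the threshold $t$, apply the completion to $Q$, and close all leaves of $Q$. End the round.
5. *Insertion.* Guess a pair $(e,\ell)$ from the list, a feature $f'\in\delta(e,w(\ell))$, and a node $v$ that is $\ell$ or a live ancestor of $\ell$. Directly above $v$, insert a test with feature $f'$ and no threshold. Its other child is a new open leaf with witness $e$, placed on the left exactly if $e(f')<w(\ell)(f')$.

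A branch is abandoned if it needs more than $s$ insertions, if it guesses more than $s/(L+1)$ thresholds in Step 2 overall, or if the test $u$ in Step 3 has more than $H$ live ancestors.

An insertion does not change which of the old tests are live, so $P$ remains a partial tree. When a leaf is closed, all its ancestors have thresholds, and only examples of its own label reach it. Later steps can only add tests to its path. So closed leaves never misclassify an example, and the conflict needed in Step 1 exists.

The next lemma explains the choice of $H$.

**Lemma 8.** *If every leaf of a complete binary DT of depth $h$ is reached by an example of $E$, then $h\le2\delta(1+\log D)$.*

*Proof.* Fix $e_0\in E$ and walk down from the root. At the first test of a feature $f$, take the side that excludes the value $e_0(f)$. At each later test of $f$, take a side that keeps at most half of the values still possible for $f$. Some example reaches the final leaf, so each feature is tested at most $1+\log D$ times. That example differs from $e_0$ in every tested feature, so at most $2\delta$ features are tested, by Observation 1. □

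**Lemma 9.** *If $E$ has a DT of size at most $s$, then some branch of Algorithm 1 outputs a DT.*

*Proof.* Let $T$ be a smallest DT for $E$. We use $T$ to make the guesses, although the output may differ from $T$ in both shape and thresholds.

The *restriction* of a tree to a set of leaves is the union of their root paths, with nodes that have one child suppressed. The *core* of $P$ is its restriction to the open leaves. Its inner nodes are the live tests.

We maintain an injective map $\varphi$ that sends the tests of $P$ to tests of $T$, and each open leaf $\ell$ to the leaf of $T$ reached by $w(\ell)$. Let $Z$ be the image of the open leaves. Let $P^*$ be the completion that copies each missing threshold from $T$ via $\varphi$. An example is *settled* if it reaches no open leaf in $P^*$ and, whenever it visits a live test $v$ in $P^*$, it visits $\varphi(v)$ in $T$.

We also maintain a set $\Sigma$ of nodes of $T$, closed under descendants and initially empty. The invariants are:

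- (I1) $\varphi$ maps the core of $P$ isomorphically onto the restriction of $T$ to $Z$, preserving sides, features, and those thresholds that are present.
- (I2) $\Sigma\cap Z=\emptyset$, and the image of each dead test has a child in $\Sigma$.
- (I3) Every example that visits a node of $\Sigma$ in $T$ is settled.

They hold at the start. In Step 2 we guess the thresholds of $T$, which leaves $P^*$ unchanged.

*Step 3.* Let $t^*$ be the threshold of $\varphi(u)$. If $u$ has a threshold, it equals $t^*$. Otherwise we choose Step 4 exactly when $t\ge t^*$. So we close only with $t\ge t^*$. Any list passed to Step 5 contains only examples of $X[f\le t^*]$, and these enter $Q$ in $P^*$. By Lemma 7, the list contains a conflict of $P^*$. The same is true of the list in Step 1.

*Closing.* Add to $\Sigma$ the left subtree of $\varphi(u)$. By (I1), the leaves of $Z$ in this subtree are exactly the images of the leaves being closed. The tests that die are $u$ and the live tests of $Q$. So (I1) and (I2) are preserved.

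In $P^*$, the threshold of $u$ can only increase, and all other changes are inside $Q$. An example whose path changes therefore keeps its path down to $u$ and then enters $Q$, where nothing is open or live. Hence settled examples stay settled.

Now let $x$ be an example that enters the left subtree of $\varphi(u)$ in $T$. At each live ancestor of $u$ that it visits in $P^*$, it moves toward $u$, by (I1). If it turns away at a dead ancestor, it enters a subtree without open leaves. Otherwise it reaches $u$ and enters $Q$, because $x(f)\le t^*\le t$. Either way, it ends in a closed leaf. The live tests it visits are ancestors of $u$, and it visits their images in $T$. So $x$ is settled, and (I3) holds.

*Insertion.* Guess a conflict $(e,\ell)$ of $P^*$. Since $e$ and $w(\ell)$ have opposite labels, their paths in $T$ part at some test $a$. We claim that $a$ is not in the image of $\varphi$.

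If $a$ were the image of a live test, that test would be an ancestor of $\ell$, by (I1). But $e$ moves toward $\ell$ at every such test, so it would not part from $w(\ell)$ at $a$. Next, the child of $a$ visited by $e$ is not in $\Sigma$, because $e$ is not settled. The child visited by $w(\ell)$ is not in $\Sigma$, because $\varphi(\ell)\notin\Sigma$. By (I2), $a$ is not the image of a dead test either. This proves the claim.

No leaf of $Z$ lies on $e$'s side of $a$, since otherwise $a$ would belong to the restriction of $T$ to $Z$. Guess the feature of $a$. Among $\ell$ and its live ancestors, let $v$ be the highest one whose image lies below $a$. Adding the leaf of $e$ to $Z$ inserts $a$ directly above $\varphi(v)$ in the restriction. So mapping the new test to $a$ preserves injectivity, (I1), and (I2).

A settled example meets the new test only if it visited $v$ before. In that case $v$ is a live test, and the example visits $\varphi(v)$ in $T$. It therefore passes $a$ in the direction of $\varphi(v)$, and passes the new test in the direction of $v$. So it stays settled, and (I3) holds.

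*The branch is not abandoned.* As $\varphi$ is injective, there are at most $s$ insertions.

A test whose threshold is guessed in Step 2 has an image with more than $L$ leaves on each side. If $T$ has $k\ge1$ such tests, then it has $k+1$ disjoint subtrees with more than $L$ leaves each. So $(k+1)(L+1)\le s+1$, and $k\le s/(L+1)$.

Finally, suppose $u$ has $h$ live ancestors in Step 3. In the core, both children of a wide test are tests. By the choice of $u$, the top $h$ levels of the core thus form a complete binary tree of wide tests. By (I1), this tree routes a witness to each of its $2^h$ exits, and $2^h\le s+1$. If $L=\lceil\log D\rceil$, Lemma 8 gives $h\le4\delta L$. If $L=s$, then $h\le\log(s+1)\le L$. In both cases $h\le H$.

Each round that does not output either inserts a test or makes a live test dead for good. So the branch outputs a DT within $2s+1$ rounds. □

*Proof of Theorem 6.* Every output is a DT for $E$ with at most $s$ tests, so Algorithm 1 is correct by Lemma 9. We count its branches.

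- There are at most $2s+1$ rounds, so the guesses in Step 3 contribute a factor of at most $2^{2s+1}$.
- Step 2 contributes at most $D^{\lfloor s/(L+1)\rfloor}$. This equals $1$ if $L=s$, and is at most $2^s$ if $L=\lceil\log D\rceil$.
- An insertion chooses among at most $L$ pairs and $\delta$ features. The leaf $\ell$ has at most $H+L$ live ancestors: at most $H$ above $u$, the test $u$ itself, and at most $L-1$ in $Q$. So there are at most $H+L+1$ choices for $v$.

Hence there are $O\bigl((8\delta L(L+H+1))^s\bigr)$ branches. A round is dominated by $O(\log D)$ calls of Fit with $q\le L$, plus $O(s\|E\|)$ further work. Since $D\le|E|$ and $(\lceil\log D\rceil+2)^{1+\log L}=D^{o(1)}$, a round takes time $s\|E\|^{1+o(1)}$. □

### 4.3 Trees of Small Depth

Certificates of failure also give a direct algorithm for DTD.

**Theorem 10.** *DTD can be solved in time $(8\delta)^{2^d}\|E\|^{1+o(1)}$.*

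*Proof.* Let $m_0=2$ and $m_i=2\delta m_{i-1}^2$, so that $2\delta m_i=(4\delta)^{2^i}$. We define a procedure $\mathrm{Solve}(X,i)$. It returns either a DT of depth at most $i$ for $X$, or a subset of $X$ of size at most $m_i$ that has no such DT.

For $i=0$, return a leaf or an oppositely labeled pair. For $i>0$, first call $\mathrm{Solve}(X,i-1)$ and return its tree if it finds one. Otherwise let $W_0$ be the returned set.

For each feature $f$ that is non-constant on $W_0$, find by binary search a $t$ such that $\mathrm{Solve}(X[f\le t],i-1)$ returns a tree and $\mathrm{Solve}(X[f\le t+1],i-1)$ returns a set $W_f$. Then call $\mathrm{Solve}(X[f>t],i-1)$. If it returns a tree, join the two trees by the test $(f,t)$ and return the result. Otherwise it returns a set $W_f'$.

If no feature yields a tree, return the union $W$ of $W_0$ and all the sets $W_f,W_f'$. By Observation 1,
$$|W|\le m_{i-1}+2\delta(m_{i-1}-1)m_{i-1}\le m_i.$$
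The root of a DT of depth at most $i$ for $W$ would have to split $W_0$, so it would test one of the features $f$ above. It would then send all of $W_f$ to the left or all of $W_f'$ to the right. Neither set has a DT of depth at most $i-1$, so $W$ is as required.

A call with parameter $i$ makes at most $2\delta m_{i-1}\lceil\log D\rceil$ recursive calls. The total number of calls is therefore $O\bigl((4\delta)^{2^d}\lceil\log D\rceil^d\bigr)$, and each accounts for $O(\|E\|)$ work. Finally, $d\log\lceil\log D\rceil\le\frac12d^2+\frac12(\log\lceil\log D\rceil)^2$, so $\lceil\log D\rceil^d\le2^{2^d}D^{o(1)}$. □

## 5 Conclusion

A DT of size $s$ can be found with parameter dependence $(\delta\cdot\min\{s,\log D\})^{O(s)}$. Under ETH, this is optimal up to the constant in the exponent, both for all fixed $\delta\ge11$ and $D\ge 2$ and for unbounded domains.

Two questions remain open. The first concerns that constant. For Boolean data, Theorem 6 gives $O(\delta\min\{\delta,\log(s+1)\})^s$, and we do not know whether $O(\delta)^s$, as for HITTING SET, is achievable. The second is whether the doubly exponential dependence on $d$ in Theorem 10 is necessary when $\delta$ is part of the parameter.
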